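# Penalty Thresholds and a Damped Splitting Algorithm for the Nonconcave Sum-Rate Maximization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic spectrum management, the sum-rate maximization problem with $N$ tones can be split into tone-wise subproblems coordinated by one price per user. The alternating direction method of multipliers (ADMM) does this with a penalty parameter $c$, and any $c>0$ works when the sum-rate is concave. Without concavity, $c$ may have to be large, which slows the method because $1/c$ acts as a step size.

In this paper, we determine how large $c$ must be. Let $L$ be the Lipschitz constant of the gradient of the sum-rate, and let $c>L$, so that the subproblems are strongly convex. If $c\ge(\sqrt{N+1}+2)^2L$, then, for any number of users and any crosstalk, the ADMM residuals vanish and every accumulation point is a KKT point. For $N\ge2$ and every ratio $c/L\in(1,N+1)$, the ADMM fails on some two-user problem with a unique KKT point. Hence its critical penalty is $(1+o(1))NL$.

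We then show that adding one moving average to the price update lowers the sufficient penalty to $16\sqrt{N+1}\,L$. This order is optimal among finite-dimensional, time-invariant linear price rules that are stable on all concave problems: every such rule is unstable on some two-user problem when $L<c\le\sqrt N L/7$. Both convergence theorems extend to smooth minimization over a polytope with linear equality constraints, under a Slater-type condition.

## 1 Introduction

In a multiuser system such as a digital subscriber line, each user spreads a power budget over many tones, and users of the same tone disturb one another through crosstalk. The sum-rate is separable over the tones, which are linked only by the budgets. It is therefore natural to let each tone optimize its own powers, while a coordinator observes the total power of each user and adjusts a price.

Yamamoto [15] gave conditions under which the sum-rate is concave, and derived three splitting algorithms of this kind that converge under concavity. The first is the ADMM applied to the primal problem. In his nonconcave experiments it often worked, but at the lowest noise level of one experiment it reached the iteration limit in 89 of 100 trials. He left the design of more suitable splitting algorithms as a future issue. Global optimization is NP-hard [3], so the natural goal without concavity is a Karush–Kuhn–Tucker (KKT) point.

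Earlier results on nonconvex ADMM fall into three groups.

(i) Results that require a smooth unconstrained block [4, 13], for which tight parameter ranges are known [11]. They do not apply here, since every block has bound constraints.

(ii) Local results [2, 14], and results under restricted strong convexity [1] or other regularity assumptions [18].

(iii) Results for modified methods, which smooth the primal iterates [17], dampen the multipliers [5], or adapt the parameters [7].

To our knowledge, none of these determines how the penalty must grow with the number of blocks. This matters when there are thousands of tones. How large a penalty does the ADMM need? Can another price update do essentially better? The following table summarizes our answers, for $c>L$.

| Price update | Converges on all problems if | Fails on some problem if |
|---|---|---|
| ADMM | $c\ge(\sqrt{N+1}+2)^2L$ (Theorem 1) | $c<(N+1)L$ (Theorem 3) |
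| Best linear rule that is stable on concave problems | $c\ge16\sqrt{N+1}\,L$ (Theorem 2) | $c\le\sqrt N L/7$ (Theorem 4) |

Convergence is meant in the sense of Definition 1. Failure means nonconvergence in Theorem 3 and instability of the optimal solution in Theorem 4.

Our convergence proofs sum optimality inequalities between iterates that are many steps apart. This is in the spirit of Zames–Falb multipliers [16] and their use in optimization [6]. We combine these inequalities with a second family, obtained from a feasible companion of each iterate. The damped multiplier update has the form of the averaged proportional-integral update of Sohrabi et al. [9]. Our contribution is its tuning, its convergence guarantee and its optimality. The lower bound for linear rules adapts Tannenbaum's gain margin argument [10], which has also been applied to gradient methods [12].

Section 2 describes the problem, and Section 3 the algorithms. Section 4 proves the convergence theorems, and Section 5 the lower bounds. Section 6 concludes the paper.

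Throughout, $\|\cdot\|$ is the Euclidean norm and $N_C(x)$ is the normal cone of a convex set $C$ at $x$. We write $M:=N+1$.

## 2 Channel model and the sum-rate maximization problem

Let $K$ users share $N$ tones, and let $S^n=(S_1^n,\dots,S_K^n)$ be the powers on tone $n$. Given noise powers $\sigma_k^n>0$ and crosstalk coefficients $\alpha_{lk}^n\ge0$, the rate of tone $n$ is

$$R^n(S^n):=\sum_{k=1}^K\log\Big(1+\frac{S_k^n}{\sigma_k^n+\sum_{l\ne k}\alpha_{lk}^nS_l^n}\Big),\qquad S^n\in\Omega^n:=\prod_{k=1}^K[0,S^n_{\max,k}].$$

The budgets satisfy $0<P_k\le\sum_{n=1}^NS^n_{\max,k}$. As in [15], we add a slack block $S^M\in\Omega^M:=\prod_k[0,P_k]$ with $R^M\equiv0$. The problem is

$$\text{maximize } R(S):=\sum_{n=1}^MR^n(S^n)\quad\text{subject to}\quad e(S):=\sum_{n=1}^MS^n-P=0,\quad S\in\Omega:=\prod_{n=1}^M\Omega^n. \tag{2.1}$$

Let $L>0$ be a Lipschitz constant of $\nabla R$ on $\Omega$. By separability, we may take the largest of the tone-wise constants, so $L$ does not grow with $N$.

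Our convergence proofs apply to the more general problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal F:=\Omega\cap D. \tag{2.2}$$

Here $\Omega$ is a compact convex set, and $D$ is an affine set parallel to a subspace $\mathcal L$. Let $r(x)\in\mathcal L^\perp$ be $x$ minus its projection onto $D$. We call $x\in\mathcal F$ a *KKT point* if $-\nabla f(x)-\lambda\in N_\Omega(x)$ for some multiplier $\lambda\in\mathcal L^\perp$. We assume the following.

**(A1)** $\nabla f$ is $L$-Lipschitz on $\Omega$.

**(A2)** The set $r(\Omega)$ contains a neighborhood of $0$ in $\mathcal L^\perp$.

**(A3)** There is $H\ge1$ such that, for all $x\in\Omega$ and $v\in N_\Omega(x)$, some $\hat x\in\mathcal F$ satisfies $v\in N_{\mathcal F}(\hat x)$ and $\|x-\hat x\|\le H\|r(x)\|$.

**Remark 1.** If $\Omega$ is a polytope and $\mathcal F\ne\emptyset$, then (A3) holds for some $H$. Indeed, $x$ maximizes $\langle v,\cdot\rangle$ over $\Omega\cap(D+r(x))$. Nonempty solution sets of linear programs are Lipschitz in the right-hand side, with a constant depending only on the constraint matrix [8, Theorem 10.5].

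**Proposition 1.** *Problem (2.1), with $f=-R$, satisfies (A1)–(A3) with $H=\sqrt{N+1}$.*

*Proof.* We have $r(S)=(e(S)/M,\dots,e(S)/M)$, so $\|e(S)\|^2=M\|r(S)\|^2$. Condition (A1) is clear. Condition (A2) holds because $e_k(S)$ ranges over $[-P_k,\sum_{n\le N}S^n_{\max,k}]$.

For (A3), let $v\in N_\Omega(S)$ and treat each user $k$ separately. Suppose $e_k(S)>0$. Lower the powers $S_k^n$ to zero one after another, in increasing order of $v_k^n$, and stop as soon as the total decrease is $e_k(S)$.

Let $\theta_k$ be the value of $v_k^n$ at the last power actually lowered. That power was positive, so $\theta_k\ge0$. In the resulting vector, powers with $v_k^n<\theta_k$ are zero. Powers with $v_k^n>\theta_k\ge0$ are unchanged, and hence at their upper bounds.

The case $e_k(S)<0$ is symmetric. If $e_k(S)=0$, we change nothing and put $\theta_k=0$. We obtain $\hat S\in\mathcal F$ with $(v_k^n-\theta_k)_{n,k}\in N_\Omega(\hat S)$, so $v\in N_{\mathcal F}(\hat S)$. All changes for one user have the same sign, so $\|S-\hat S\|^2\le\sum_ke_k(S)^2=M\|r(S)\|^2$. □

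## 3 Splitting methods for the sum-rate maximization problem

The following algorithm has a damping parameter $\beta$. For $\beta=0$ it is exactly the primal ADMM [15, Algorithm 1].

**Algorithm 1.**

**Step 0** Choose $c>0$, $\beta\in[0,1/2]$, $S^{(0)}\in\Omega$ and $\lambda^{(0)}\in\mathbb R^K$. Set $\mu^{(0)}:=0$ and $\nu:=0$.

**Step 1** Announce the price $p^{(\nu)}:=\lambda^{(\nu)}+c\,(e(S^{(\nu)})/M-\mu^{(\nu)})$. For $n=1,\dots,M$, compute

$$(S^n)^{(\nu+1)}:=\operatorname*{argmin}_{S^n\in\Omega^n}\Big\{-R^n(S^n)+\langle p^{(\nu)},S^n\rangle+\frac c2\|S^n-(S^n)^{(\nu)}\|^2\Big\}. \tag{3.1}$$

**Step 2** With $\bar e:=e(S^{(\nu+1)})/M$, put

$$\lambda^{(\nu+1)}:=\lambda^{(\nu)}+c\,(\bar e-\mu^{(\nu)}),\qquad \mu^{(\nu+1)}:=(1-2\beta)\mu^{(\nu)}+\beta\bar e .$$

**Step 3** Increase $\nu$ by one and go to Step 1.

Damping costs one stored number per user and no additional communication. Unless $R$ is concave, we always assume $c>L$, so that (3.1) is strongly convex.

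For problem (2.2), write $r_\nu:=r(x_\nu)$. Starting from $x_0\in\Omega$, $u_0\in\mathcal L^\perp$ and $m_0=0$, the iteration is

$$\begin{aligned}
x_{\nu+1}&:=\operatorname*{argmin}_{x\in\Omega}\big\{f(x)/c+\langle u_\nu+r_\nu-m_\nu,x\rangle+\tfrac12\|x-x_\nu\|^2\big\},\\
u_{\nu+1}&:=u_\nu+r_{\nu+1}-m_\nu,\\
m_{\nu+1}&:=(1-2\beta)m_\nu+\beta r_{\nu+1}.
\end{aligned} \tag{3.2}$$

Algorithm 1 is the case in which $u_\nu$ and $m_\nu$ consist of $M$ copies of $\lambda^{(\nu)}/c$ and $\mu^{(\nu)}$.

Let $s_\nu$ be the projection of $x_\nu-x_{\nu-1}$ onto $\mathcal L$, and let $g_\nu:=\nabla f(x_\nu)/c$. Since $x_\nu-x_{\nu-1}=s_\nu+r_\nu-r_{\nu-1}$, the optimality condition in (3.2) reads

$$v_\nu:=-(u_\nu+s_\nu+g_\nu)\in N_\Omega(x_\nu)\qquad(\nu\ge1). \tag{3.3}$$

For $\beta>0$, we also use the vector

$$\tilde u_\nu:=u_\nu-\frac{m_\nu}{2\beta},\qquad\text{which satisfies}\qquad\tilde u_\nu-\tilde u_{\nu-1}=\frac{r_\nu}2. \tag{3.4}$$

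**Definition 1.** *Iteration (3.2) is globally convergent if, from every starting point, $\{(x_\nu,u_\nu)\}$ is bounded,*

$$\sum_{\nu\ge1}\big(\|x_\nu-x_{\nu-1}\|^2+\|r_\nu\|^2\big)<\infty,$$

*and every accumulation point of $\{x_\nu\}$ is a KKT point.*

By (3.3), the last property follows from the first two. If there are finitely many KKT points, the whole sequence $\{x_\nu\}$ then converges, because its steps tend to zero.

Damping preserves the guarantee of the ADMM for concave sum-rates. The proof is in Appendix A.

**Proposition 2.** *Let $f$ be convex, and let $x^*$ be a KKT point with multiplier $cu^*$. For all $c>0$ and $\beta\in[0,1/2]$, iteration (3.2) is globally convergent, and its fixed point $(x^*,u^*,0)$ is Lyapunov stable. (For $\beta=0$, the variable $m\equiv0$ is omitted.)*

## 4 Convergence analyses without concavity

In this section, we assume (A1)–(A3) and put $\varepsilon:=L/c<1$.

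### 4.1 Basic inequalities

**Proposition 3.** *The sequence generated by (3.2) is bounded.*

*Proof.* The sequences $x_\nu,r_\nu,s_\nu,g_\nu$ are bounded by compactness, and hence so is $m_\nu$. By (A2), there is $\delta>0$ such that, for each $\nu$, some $z\in\Omega$ satisfies $\langle u_\nu,r(z)\rangle=-\delta\|u_\nu\|$. Then $\langle v_\nu,z-x_\nu\rangle\le0$ gives

$$\langle u_\nu,r_\nu\rangle\le C-\delta\|u_\nu\|$$

for a constant $C$.

For $\beta>0$, the difference $u_\nu-\tilde u_\nu$ is bounded, so the same inequality holds for $\tilde u_\nu$ with a larger $C$. By (3.4),

$$\|\tilde u_\nu\|^2-\|\tilde u_{\nu-1}\|^2\le\langle\tilde u_\nu,r_\nu\rangle\le C-\delta\|\tilde u_\nu\|.$$

Hence $\|\tilde u_\nu\|\le\max\{\|\tilde u_{\nu-1}\|,C/\delta\}$. For $\beta=0$, the same argument applies to $u_\nu$, since $u_\nu-u_{\nu-1}=r_\nu$. □

Extend the sequences by $x_\nu:=x_0$ and $u_\nu:=u_0$ for $\nu<0$, and put $q_\nu:=u_\nu-u_{\nu-1}$. Thus $s_\nu=q_\nu=0$ for $\nu\le0$. Fix a horizon $T$. With all sums taken over $\nu=1,\dots,T$, define

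$$E:=\sum\|s_\nu\|^2,\qquad Q:=\sum\|r_\nu\|^2,\qquad V:=\sum\|x_\nu-x_{\nu-1}\|^2,$$

$$a_j:=\tfrac12\sum\|s_\nu-s_{\nu-j}\|^2,\qquad b:=\tfrac12\sum\|r_\nu-r_{\nu-1}\|^2,\qquad\rho_j:=\sum\langle q_{\nu-j},r_\nu\rangle.$$

By orthogonality, $V=E+2b$. Our aim is to bound $V$ and $Q$ uniformly in $T$. Constants in $O(\cdot)$ may depend on the problem, the parameters and the starting point, but not on $T$ or $j$.

**Proposition 4.** *For all $T,j\ge1$,*

$$\sum_{i=0}^{j-1}(E-a_i)-\sum_{i=1}^j\rho_{-i}\le\frac\varepsilon2j^2V+O(j^2), \tag{4.1}$$

$$\sum_{i=0}^{j-1}\rho_i-\sum_{i=1}^j(E-a_i)\le\frac\varepsilon2j^2V+O(j^2), \tag{4.2}$$

$$\sum_{i=0}^{j-1}(E-a_i)\le\frac\varepsilon2j^2V+H\sqrt Q\big(\sqrt{2a_j}+\varepsilon j\sqrt V\big)+O(j^2). \tag{4.3}$$

*Suppose in addition that $x_0\in\mathcal F$, $u_0=0$, and $V,Q$ are bounded in $T$. Let $\Delta:=\max_\Omega f-\min_\Omega f$. Then (4.1)–(4.3) hold for $T=\infty$ with $j\Delta/c$ in place of $O(j^2)$. Moreover, the sum of (4.1) and (4.2) for $j=1$ holds with total error $(f(x_0)-f(x_1))/c$.*

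*Proof.* All sequences are bounded, so shifting a summation range by $j$ changes a sum by $O(j)$. In particular, $\sum\langle s_\nu,s_{\nu\pm i}\rangle=E-a_i+O(i)$. Since $s_\nu\in\mathcal L$, we obtain

$$\begin{aligned}
\sum\langle s_\nu,x_\nu-x_{\nu-j}\rangle&=\sum_{i=0}^{j-1}(E-a_i)+O(j^2),\\
\sum\langle s_\nu,x_\nu-x_{\nu+j}\rangle&=-\sum_{i=1}^{j}(E-a_i)+O(j^2).
\end{aligned} \tag{4.4}$$

Since $u_\nu\in\mathcal L^\perp$, summation by parts gives

$$\begin{aligned}
\sum\langle u_\nu,x_\nu-x_{\nu-j}\rangle&=\sum\langle u_\nu-u_{\nu+j},r_\nu\rangle+O(j)=-\sum_{i=1}^j\rho_{-i}+O(j),\\
\sum\langle u_\nu,x_\nu-x_{\nu+j}\rangle&=\sum\langle u_\nu-u_{\nu-j},r_\nu\rangle+O(j)=\sum_{i=0}^{j-1}\rho_i+O(j).
\end{aligned} \tag{4.5}$$

By (A1),

$$\langle g_\nu,x_\nu-x_{\nu\pm j}\rangle\ge\frac{f(x_\nu)-f(x_{\nu\pm j})}c-\frac\varepsilon2\|x_\nu-x_{\nu\pm j}\|^2. \tag{4.6}$$

When we sum over $\nu$, the function values telescope to $O(j)$, and the squared norms add up to at most $j^2V+O(j)$.

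By (3.3), we have $\langle u_\nu+s_\nu+g_\nu,x_\nu-x_{\nu\pm j}\rangle\le0$. Summing these inequalities and using (4.4)–(4.6) proves (4.1) and (4.2).

For (4.3), let $\hat x_\nu$ be given by (A3) for the pair $(x_\nu,v_\nu)$ when $\nu\ge1$. For $\nu\le0$, let $\hat x_\nu$ be the projection of $x_0$ onto $\mathcal F$. Put $d_\nu:=x_\nu-\hat x_\nu$. We have $\langle v_\nu,\hat x_\nu-\hat x_{\nu-j}\rangle\ge0$, and $u_\nu$ is orthogonal to $\hat x_\nu-\hat x_{\nu-j}$. Therefore,

$$\begin{aligned}
\sum\langle s_\nu+g_\nu,x_\nu-x_{\nu-j}\rangle&\le\sum\langle s_\nu+g_\nu,d_\nu-d_{\nu-j}\rangle\\
&=\sum_{\nu=1}^{T-j}\langle(s_\nu-s_{\nu+j})+(g_\nu-g_{\nu+j}),d_\nu\rangle+O(j)\\
&\le H\sqrt Q\big(\sqrt{2a_j}+\varepsilon j\sqrt V\big)+O(j).
\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality, (A1) and $\|d_\nu\|\le H\|r_\nu\|$. Together with (4.4) and (4.6), this proves (4.3).

Under the additional assumptions, $u_\nu,r_\nu,s_\nu,d_\nu$ vanish for $\nu\le0$, and $r_\nu,s_\nu,d_\nu,q_\nu$ are square summable. Hence all boundary errors above disappear as $T\to\infty$, except for the telescoped function values. These contribute at most $j\Delta/c$. In the sum of (4.1) and (4.2) for $j=1$, they contribute

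$$\big(f(x_0)-f(x_1)+f(x_{T+1})-f(x_T)\big)/c,$$

and $f(x_{T+1})-f(x_T)\to0$. □

Roughly speaking, (4.1) and (4.2) force the steps $s_\nu$ to vary slowly when $\varepsilon$ is small, while (4.3) says that slowly varying steps cannot persist.

### 4.2 Alternating direction method of multipliers

**Theorem 1.** *Suppose that (A1)–(A3) hold. If $\beta=0$ and $c\ge(H+2)^2L$, then iteration (3.2) is globally convergent.*

*Proof.* Here $q_\nu=r_\nu$ for $\nu\ge1$. Hence $\rho_0=Q$, $\rho_{-i}=\rho_i+O(i)$ and $\rho_{-1}=Q-b+O(1)$. Only finitely many lags, independent of $T$, are used below, so we write their errors as $O(1)$.

For $j=1$, inequalities (4.1) and (4.2) become

$$E-Q+b\le\frac\varepsilon2V+O(1),\qquad Q-E+a_1\le\frac\varepsilon2V+O(1). \tag{4.7}$$

Their sum gives $b\le\varepsilon V+O(1)$. Using $E=V-2b\le V$, we obtain

$$E\ge(1-2\varepsilon)V-O(1),\qquad Q\le(1+\varepsilon/2)V+O(1). \tag{4.8}$$

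Next, add (4.1) with lag $i$, (4.2) with lag $i+1$, and the first inequality of (4.7). The terms $E$, $Q$ and $\rho_{\pm l}$ cancel, and dropping $b\ge0$ leaves

$$a_i+a_{i+1}\le\varepsilon(i^2+i+1)V+O(1)\qquad(i\ge0). \tag{4.9}$$

Put $t:=\sqrt\varepsilon$. By assumption, $t\le1/3$ and $Ht\le1-2t$. Choose $j:=\lfloor t^{-1/2}\rfloor\ge1$, and put $J:=2j+1$. Adding (4.3) for the lags $j$ and $j+1$ gives

$$JE-\sum_{i=0}^{j-1}(a_i+a_{i+1})-\varepsilon\big(j^2+j+\tfrac12\big)V\le H\sqrt Q\Big(2\sqrt{a_j+a_{j+1}}+\varepsilon J\sqrt V\Big)+O(1).$$

We have $4(j^2+j+1)=J^2+3$ and

$$\sum_{i=0}^{j-1}(i^2+i+1)+j^2+j+\tfrac12=\frac{j^3+3j^2+5j+3/2}3\le J\Big(\frac{j^2}3+1\Big),$$

where the inequality is equivalent to $j(j-1)^2+3/2\ge0$. Substituting (4.8) and (4.9) and dividing by $J$, we get

$$\Big(1-3t^2-\frac{t^2j^2}3\Big)V\le Ht\sqrt{1+t^2/2}\,\Big(\sqrt{1+3/J^2}+t\Big)V+O(1+\sqrt V).$$

Since $j^2\le1/t$, the coefficient on the left is at least $1-t/3-3t^2$. Since $J\ge\frac32(j+1)>\frac32t^{-1/2}$, we have $\sqrt{1+3/J^2}\le1+2t/3$. The coefficient on the right is therefore at most

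$$(1-2t)\Big(1+\frac{5t}3\Big)\Big(1+\frac{t^2}4\Big)\le1-\frac t3-\frac{37}{12}t^2 .$$

Thus $t^2V/12\le O(1+\sqrt V)$, so $V$ is bounded in $T$. By (4.8), so is $Q$. □

### 4.3 Damped splitting algorithm

We measure the KKT residual by

$$\mathrm{res}_\nu^2:=\operatorname{dist}\big(-\nabla f(x_\nu)-cu_\nu,\,N_\Omega(x_\nu)\big)^2+c^2\|r_\nu\|^2 .$$

**Theorem 2.** *Suppose that (A1)–(A3) hold, $c\ge16HL$ and $\beta=8L/c$.*

(a) *Iteration (3.2) is globally convergent.*

(b) *If $x_0\in\mathcal F$ and $u_0=0$, then, for an absolute constant $C$,*

$$\sum_{\nu\ge1}\mathrm{res}_\nu^2\le C\,c\,\big(\Delta+\|\nabla f(x_0)\|^2/L\big).$$

*Proof.* Note that $\beta=8\varepsilon$, $\beta H\le1/2$ and $\varepsilon\le1/16$.

(a) Define

$$B:=Q-2\sum\langle m_{\nu-1},r_\nu\rangle,\qquad X:=\sum\langle m_\nu,r_\nu\rangle.$$

We have $m_{\nu-1}=\sum_{i=1}^{\nu-1}\beta(1-2\beta)^{i-1}r_{\nu-i}$. The weights are nonnegative with sum at most $1/2$, so $B\ge0$ by the Cauchy–Schwarz inequality. The recursion for $m_\nu$ and the identity $q_\nu=r_\nu-m_{\nu-1}$ give

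$$X=\frac{Q-(1-2\beta)B}2,\qquad\rho_0=\frac{Q+B}2,\qquad\rho_{-1}=Q-b-X+O(1). \tag{4.10}$$

Hence (4.1) and (4.2) with $j=1$ imply

$$E+b\le\frac{Q+(1-2\beta)B}2+\frac\varepsilon2V+O(1),\qquad\frac{Q+B}2\le E+\frac\varepsilon2V+O(1). \tag{4.11}$$

Their sum is

$$b+\beta B\le\varepsilon V+O(1). \tag{4.12}$$

Consequently,

$$B\le\frac V8+O(1),\qquad E\ge\Big(1-\frac\beta4\Big)V-O(1),\qquad Q\le\frac{33}{16}V+O(1). \tag{4.13}$$

We now average over the lags with the probabilities $\pi_j:=\beta(1-\beta)^{j-1}$, $j\ge1$. For every bounded sequence $\{z_i\}$,

$$\beta\sum_j\pi_j\sum_{i=1}^jz_i=\sum_i\pi_iz_i,\qquad\beta\sum_j\pi_jj=1,\qquad\frac{\beta\varepsilon}2\sum_j\pi_jj^2=\frac18-\frac\varepsilon2 .$$

Since $m_\nu=(1-\beta)m_{\nu-1}+\beta q_\nu$, we also have $X=\sum_i\pi_i\rho_{i-1}$.

Put $\bar a:=\sum_j\pi_ja_j$. Multiplying (4.2) by $\beta\pi_j$ and summing over $j$ gives

$$\bar a\le E-X+\Big(\frac18-\frac\varepsilon2\Big)V+O(1).$$

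By (4.10), the first inequality of (4.11), and (4.13), it follows that

$$\bar a\le(1-2\beta)B+\frac V8+O(1)\le\frac{1-\beta}4V+O(1). \tag{4.14}$$

The same averaging of (4.3), with Jensen's inequality, gives

$$E-(1-\beta)\bar a\le\frac V8+\beta H\sqrt Q\Big(\sqrt{2\bar a}+\frac{\sqrt V}8\Big)+O(1).$$

By (4.13) and (4.14), the left side is at least $E-\bar a\ge\frac34V-O(1)$. Therefore,

$$\frac34V\le\Big[\frac18+\frac{\sqrt{33}}8\Big(\frac1{\sqrt2}+\frac18\Big)\Big]V+O(1+\sqrt V). \tag{4.15}$$

The bracket is less than $0.73$. Thus $V$ is bounded in $T$, and so is $Q$ by (4.13).

(b) Let $G:=\|\nabla f(x_0)\|$ and $\Gamma:=(\Delta+G^2/L)/c$. The point $x_1$ minimizes $f(x)+\frac c2\|x-x_0\|^2$ over $\Omega$. Its optimality condition gives $\|x_1-x_0\|\le G/(c-L)$. By (A1),

$$\frac{f(x_0)-f(x_1)}c\le\frac{2G^2}{c^2}\le\beta\Gamma .$$

By (a), we may repeat the argument with $T=\infty$, using the second part of Proposition 4. Now (4.10) is exact, and the error in (4.12) is at most $\beta\Gamma$. The errors in (4.11) and in the averages of (4.2) and (4.3) are at most $\Delta/c\le\Gamma$.

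Hence the errors in (4.13) and (4.14) are at most absolute multiples of $\Gamma$. Inequality (4.15) becomes $0.02V\le C'(\Gamma+\sqrt{\Gamma V})$ with an absolute constant $C'$. So $V$ and $Q$ are at most absolute multiples of $\Gamma$. Finally, (3.3) gives $\sum_\nu\mathrm{res}_\nu^2\le c^2(V+Q)$. □

Combining Theorems 1 and 2 with Proposition 1 gives the following.

**Corollary 1.** *For any number of users and any crosstalk coefficients, Algorithm 1 is globally convergent on problem (2.1) in each of the following cases:*

(a) *$\beta=0$ and $c\ge(\sqrt{N+1}+2)^2L$;*

(b) *$\beta=8L/c$ and $c\ge16\sqrt{N+1}\,L$.*

*In case (b), take $c=16\sqrt{N+1}\,L$, a feasible $S^{(0)}$ and $\lambda^{(0)}=0$. Then some iterate has residual at most $\eta$ within*

$$O\Big(1+\sqrt N\,\big(L\max_\Omega R+\|\nabla R(S^{(0)})\|^2\big)/\eta^2\Big)$$

*iterations, where the implied constant is absolute.*

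## 5 Lower bounds on the penalty parameter

The difficulty is that a price acts on all tones, but only tones whose powers lie strictly between their bounds respond to it. The update must be mild enough for $N$ responding tones, yet strong enough to control a single responding tone with a locally convex rate.

### 5.1 Alternating direction method of multipliers

Let $N\ge2$ and $K=2$, and write $(x,y)$ for the two powers on a tone. For small $\delta>0$ and large $\gamma>0$, let

$$\begin{aligned}
R^1(x,y)&=\log\Big(1+\frac{3x}5\Big)+\log\Big(1+\frac y{\gamma+\gamma x}\Big),\\
R^n(x,y)&=\log\Big(1+\frac x2\Big)+\log\Big(1+\frac y\gamma\Big)\qquad(2\le n\le N).
\end{aligned} \tag{5.1}$$

The masks are $(\delta,\gamma)$ on every tone, and the budgets are $P=((N-\frac12)\delta,\,N\gamma)$.

Every rate increases strictly in $y$, and user 2 can fill all its masks. So $y=\gamma$ on every tone at a KKT point. For $y=\gamma$ and small $\delta$, the derivative $\partial_xR^1$ lies in $[0.09,0.11]$, while $\partial_xR^n\ge0.49$ for $2\le n\le N$. Hence there is exactly one KKT point $S^*$, and it is the global optimum. In it, user 1 fills tones $2,\dots,N$ and puts $\delta/2$ on tone 1.

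The multiplier of user 1 is $\lambda_1^*=\partial_xR^1(\delta/2,\gamma)$. For user 2, we fix any $\lambda_2^*\in(0,1/(3\gamma))$. Every variable other than $S_1^1$ is then at a bound, with strict complementarity.

Let $L$ be the least Lipschitz constant of $\nabla R$ on $\Omega$, and let $L':=\partial_{xx}R^1(\delta/2,\gamma)$. We have

$$\partial_{xx}R^1=-\frac1{(5/3+x)^2}+\frac1{(1+x)^2}-\frac1{(1+x+y/\gamma)^2}.$$

At $x=0$, this increases from $-0.36$ to $0.39$ as $y$ goes from $0$ to $\gamma$. On the other tones $|\partial_{xx}R^n|\le1/4$, and all remaining second derivatives are $O(1/\gamma)$. Thus both $L$ and $L'$ tend to $0.39$ as $\delta\to0$ and $\gamma\to\infty$. Given $\theta\in(0,1)$, we choose $\delta$ and $\gamma$ so that, in addition,

$$\theta L<L'\le L,\qquad 2ML\delta<0.05. \tag{5.2}$$

**Theorem 3.** *Let $N\ge2$ and $\theta\in(0,1)$, and consider problem (5.1) with (5.2). For every $c$ with $L<c\le\theta(N+1)L$, there are starting points arbitrarily close to $(S^*,\lambda^*)$ from which the powers generated by the ADMM do not converge to $S^*$. In particular, the ADMM is not globally convergent.*

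*Proof.* Put $\xi:=S_1^1-\delta/2$ and $u:=(\lambda_1-\lambda_1^*)/c$. Start from $S^{(0)}=S^*$, $\lambda_2^{(0)}=\lambda_2^*$ and $0<|u_0|\le\delta$.

We show by induction that $|u_\nu|\le\delta$ and that only $\xi$ and $u$ change. If this holds up to step $\nu$, then $|p_1^{(\nu)}-\lambda_1^*|\le2c\delta<0.05$. The other variables therefore satisfy the optimality conditions of (3.1) at their current bounds, and they stay there. The iteration reduces to

$$\xi_{\nu+1}=\operatorname*{argmin}_{|\xi|\le\delta/2}\Big\{F(\xi)+\Big(u_\nu+\frac{\xi_\nu}M\Big)\xi+\frac12(\xi-\xi_\nu)^2\Big\},\qquad u_{\nu+1}=u_\nu+\frac{\xi_{\nu+1}}M, \tag{5.3}$$

where $F(\xi):=(\lambda_1^*\xi-R^1(\delta/2+\xi,\gamma))/c$.

The objective in (5.3) is strongly convex, and its derivative at $\xi=0$ is $u_\nu-(1-1/M)\xi_\nu$. If $|u_\nu|>\delta/2$, then $\xi_{\nu+1}$ and $u_\nu$ have opposite signs, and $|u_{\nu+1}|<|u_\nu|$. Otherwise $|u_{\nu+1}|\le\delta/2+\delta/(2M)\le\delta$. This completes the induction.

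Put $\varepsilon':=L'/c\in(1/M,1)$. Near the origin, the map (5.3) is smooth, and its eigenvalues are the roots of

$$(1-\varepsilon')z^2-(2-\varepsilon'-2/M)z+(1-1/M).$$

The product of the roots exceeds $1$, and the polynomial is positive at $z=\pm1$. So both roots lie outside the unit circle. An orbit can therefore converge to the origin only by reaching it exactly.

However, $\xi_{\nu+1}=u_{\nu+1}=0$ forces $u_\nu=0$, and then the optimality condition in (5.3) forces $\xi_\nu=0$. Hence our orbit does not converge to the origin. Finally, $\xi_\nu\to0$ would imply $u_\nu\to0$ by the same optimality condition. □

By Corollary 1(a) and Theorem 3, the infimum of the ratios $c/L$ above which the ADMM is globally convergent on all $N$-tone problems lies between $N+1$ and $(\sqrt{N+1}+2)^2$.

### 5.2 General linear price rules

We now keep the tone update (3.1), but allow any linear way of forming the prices.

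**Definition 2.** *A linear price rule consists of a real square matrix $A$ of any size and real vectors $\mathbf b,\mathbf d$, such that some $\bar w$ satisfies $A\bar w=\bar w$ and $\mathbf d^\top\bar w=1$. It replaces the price update of Algorithm 1 by*

$$p_k^{(\nu)}:=\mathbf d^\top w_k^{(\nu)},\qquad w_k^{(\nu+1)}:=Aw_k^{(\nu)}+\mathbf b\,e_k(S^{(\nu+1)})\qquad(k=1,\dots,K).$$

*The rule may depend on $N$, $c$ and $L$. It is stable on a problem if, for every optimal solution $S^*$ and multiplier $\lambda^*$, the fixed point $(S^*,(\lambda_k^*\bar w)_k)$ is Lyapunov stable.*

The condition on $\bar w$ says that any price can be maintained while the budget is met. Algorithm 1 is such a rule, with state $(\lambda_k,\mu_k,e_k/M)$, where $\mu_k$ is omitted if $\beta=0$. By Proposition 2, it is stable on all concave problems.

Define the real polynomials

$$\chi(\zeta):=\det(I-\zeta A),\qquad\psi(\zeta):=\frac\zeta c\,\mathbf d^\top\operatorname{adj}(I-\zeta A)\,\mathbf b .$$

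Note that $\chi(0)=1$ and $\psi(0)=0$.

**Proposition 5.** *Suppose that, at an optimal solution with a given multiplier, $S_1^1,\dots,S_1^j$ lie strictly between their bounds, and all other variables are at bounds with strict complementarity. Let $h_n:=-c^{-1}\partial^2R^n/\partial(S_1^n)^2$ at this solution. If the rule is stable on the problem, then the polynomial*

$$\prod_{n=1}^j(1+h_n-\zeta)\cdot\Big(\chi(\zeta)+\psi(\zeta)\sum_{n=1}^j\frac1{1+h_n-\zeta}\Big) \tag{5.4}$$

*has no zero in $|\zeta|<1$.*

*Proof.* Consider states in which only $S_1^1,\dots,S_1^j$ and $w_1$ differ from the fixed point. By strict complementarity, this set is locally invariant. The iteration is smooth on it, with linearization

$$(1+h_n)\xi_n^+=\xi_n-\frac{\mathbf d^\top w}c,\qquad w^+=Aw+\mathbf b\sum_{n=1}^j\xi_n^+. \tag{5.5}$$

Let $\mathcal J$ be its matrix. A Schur complement shows that $\det(I-\zeta\mathcal J)$ is a nonzero multiple of (5.4). A zero in the open unit disc thus gives an eigenvalue of modulus greater than $1$. A fixed point of a smooth map with such an eigenvalue is unstable. □

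The next proposition shows that stability on concave problems limits how strongly a rule can react to a slowly growing excess.

**Proposition 6.** *Suppose that a linear price rule is stable on every two-user $N$-tone problem (2.1) whose sum-rate is concave. Then*

$$\phi(\zeta):=\frac{\psi(\zeta)}{(1-\zeta)\chi(\zeta)}$$

*is analytic in $|\zeta|<1$, and*

$$|\phi(1-t)|\le\frac4{(t\sqrt N-1)^2}\qquad\text{for }\ 1/\sqrt N<t\le1. \tag{5.6}$$

*Proof.* We first realize arbitrary $j\le N$ and $h_1,\dots,h_j>0$ in Proposition 5 by a concave problem. Take

$$R^n(x,y)=\log\Big(1+\frac x{\sigma_n}\Big)+\log\Big(1+\frac y{\tau_n+x}\Big).$$

Up to a constant, this is $\log\frac{\sigma_n+x}{\tau_n+x}+\log(\tau_n+x+y)$, which is concave if $\sigma_n\le\tau_n$.

Choose $\lambda>0$ with $\lambda^2<c\min_nh_n$, and $\xi>0$ with $\xi<\lambda/(c\max_nh_n)$. For $n\le j$, define $0<\sigma_n<\tau_n$ and $Y_n>0$ by

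$$\frac1{\sigma_n+\xi}=\frac{ch_n}\lambda,\qquad\frac1{\tau_n+\xi}=\frac{ch_n}\lambda-\frac\lambda2,\qquad\frac1{\tau_n+\xi+Y_n}=\frac\lambda2 .$$

Then $\partial_xR^n=\lambda$ and $\partial_{xx}R^n=-ch_n$ at $(\xi,Y_n)$. For $j<n\le N$, put $\sigma_n=\tau_n=2/\lambda$ and $Y_n=1$.

Take the masks $(2\xi,Y_n)$ and the budgets $(j\xi,\sum_nY_n)$. An optimal solution has $y=Y_n$ on every tone, $x=\xi$ for $n\le j$, and $x=0$ otherwise. With $\lambda_1=\lambda$ and a small $\lambda_2>0$, it satisfies the assumptions of Proposition 5.

Thus $\chi+\psi\sum_{n\le j}(1+h_n-\zeta)^{-1}$ has no zero in the open unit disc. It equals $1$ at the origin. By Hurwitz's theorem, it remains free of zeros when some $h_n$ tend to $0$ or $\infty$. In particular, $\chi$ has no zero in the disc, so $\phi$ is analytic there and $\phi(0)=0$.

Taking $i$ of the $h_n$ equal to $0$ and one equal to $(1-\omega)/\omega$, we also obtain

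$$1+\phi(\zeta)\,\Lambda(i+\omega,\zeta)\ne0,\qquad\text{where}\quad\Lambda(i+\omega,\zeta):=i+\frac{\omega(1-\zeta)}{1-\omega\zeta},$$

for $i=0,\dots,N-1$ and $\omega\in[0,1]$.

For fixed $\zeta$, the function $\Lambda(\cdot,\zeta)$ traces a continuous path from $0$ to $N$. For $\omega>0$ and $h=(1-\omega)/\omega$, the reciprocal of the last fraction is $1+h/(1-\zeta)$, which has real part at least $1$. So the $i$-th piece of the path lies in the closed disc with diameter $[i,i+1]$. Since $\sqrt2-1<1/2$, the whole path lies in the convex set

$$\mathcal E:=\{z\in\mathbb C:\ |z|+|z-N|\le N+\tfrac12\}.$$

The product of $[0,N]$ and the open unit disc is simply connected. Hence $1+\phi\Lambda$ has a continuous square root on it that equals $1$ at the start of each path. Let $Z(\zeta)$ be its value at the end of the path. Then $Z$ is analytic, $Z^2=1+N\phi$, and $Z(\zeta)=1$ whenever $\phi(\zeta)=0$. In particular, $Z\ne-1$. So

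$$U:=\frac{Z-1}{Z+1}$$

is analytic, with $U(0)=0$ and $N\phi=4U/(1-U)^2$.

Suppose that $|U(\zeta)|\ge1$, that is, $\operatorname{Re}Z(\zeta)\le0$. Then the convex set $1+\phi(\zeta)\mathcal E$ contains $0$. Otherwise, since it contains $1$, it would miss $(-\infty,0]$. Our square root would then be the principal one along the whole path, and $\operatorname{Re}Z(\zeta)>0$.

Therefore $z:=-1/\phi(\zeta)\in\mathcal E$. We have $z=-N(1-U)^2/(4U)$ and $z-N=-N(1+U)^2/(4U)$, so

$$N\cosh(\log|U|)=|z|+|z-N|\le N+\tfrac12 .$$

This gives $\log|U|\le1/\sqrt N$. Consequently, $|U|\le e^{1/\sqrt N}$ throughout the disc.

By Schwarz's lemma, $|U(1-t)|\le e^{1/\sqrt N}(1-t)\le e^{-a}$, where $a:=t-1/\sqrt N>0$. Finally,

$$N|\phi(1-t)|\le\frac{4e^{-a}}{(1-e^{-a})^2}=\frac1{\sinh^2(a/2)}\le\frac4{a^2},$$

which is (5.6). □

**Theorem 4.** *Consider problem (5.1) with (5.2) for $\theta=6/7$, and let $L<c\le\sqrt N L/7$. No linear price rule is stable both on this problem and on all two-user $N$-tone problems with a concave sum-rate.*

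*Proof.* Suppose that such a rule exists. We have $N>49$ and $\varepsilon':=L'/c\in(6/\sqrt N,1)$. Apply Proposition 5 to problem (5.1), with $j=1$ and $h_1=-\varepsilon'$. At $\zeta=1-t$, the polynomial (5.4) equals

$$\chi(1-t)\,\big[\,t\,(1+\phi(1-t))-\varepsilon'\,\big].$$

By Proposition 6, the bracket is real and continuous for $t\in(0,1]$. It equals $1-\varepsilon'>0$ at $t=1$. At $t=3/\sqrt N$, inequality (5.6) shows that it is at most $6/\sqrt N-\varepsilon'<0$. Hence (5.4) has a zero in $(0,1)$, contradicting Proposition 5. □

**Remark 2.** A large penalty is a real cost. Suppose that two identical tones have interior powers and a concave rate. In (5.5), the difference of their deviations is multiplied in each iteration by $1/(1+h_n)\ge c/(c+L)$, whatever the price is. Halving this difference therefore takes at least a constant times $c/L$ iterations.

## 6 Conclusion

We have determined the penalty that tone-wise splitting needs when the sum-rate is not concave. For the ADMM, the critical penalty is $(1+O(N^{-1/2}))NL$. A damped price update needs only $O(\sqrt N L)$. With $c>L$, this order is optimal among finite-dimensional, time-invariant linear rules that are stable on all concave problems.

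Several issues remain. Our guarantees concern KKT points and not global optima. We have not decided whether the ADMM threshold is exactly $(N+1)L$, and the constants $1/7$ and $16$ are far apart. Theorem 4 does not cover time-varying or nonlinear price rules, or methods that project onto the whole feasible set. Finally, we have not treated the other two algorithms of [15] or tested the damped algorithm numerically.

## A Proof of Proposition 2

Put $y_\nu:=x_\nu-r_\nu$, so that $s_\nu=y_\nu-y_{\nu-1}$. The mapping $\nabla f/c+N_\Omega$ is monotone. Comparing (3.3) with the KKT condition at $x^*$ gives

$$\langle u_\nu-u^*,r_\nu\rangle+\langle s_\nu,y_\nu-x^*\rangle\le0. \tag{A.1}$$

The second term equals $\frac12\big(\|y_\nu-x^*\|^2-\|y_{\nu-1}-x^*\|^2+\|s_\nu\|^2\big)$.

Let $\beta>0$. By (3.4) and the recursion for $m_\nu$,

$$\begin{aligned}
\langle\tilde u_\nu-u^*,r_\nu\rangle&=\|\tilde u_\nu-u^*\|^2-\|\tilde u_{\nu-1}-u^*\|^2+\tfrac14\|r_\nu\|^2,\\
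\frac{\langle m_\nu,r_\nu\rangle}{2\beta}&=\frac{\langle m_\nu,m_\nu-(1-2\beta)m_{\nu-1}\rangle}{2\beta^2}\ge\frac{\|m_\nu\|^2-\|m_{\nu-1}\|^2}{4\beta^2}.
\end{aligned}$$

Define

$$W_\nu:=\|\tilde u_\nu-u^*\|^2+\frac{\|m_\nu\|^2}{4\beta^2}+\frac12\|y_\nu-x^*\|^2.$$

Then (A.1) yields, for any $m_0\in\mathcal L^\perp$,

$$W_\nu+\tfrac14\|r_\nu\|^2+\tfrac12\|s_\nu\|^2\le W_{\nu-1}.$$

For $\beta=0$, the same inequality holds with $W_\nu:=\frac12\big(\|u_\nu-u^*\|^2+\|y_\nu-x^*\|^2\big)$, because $u_\nu-u_{\nu-1}=r_\nu$.

In both cases, $r_\nu$ and $s_\nu$ are square summable. Moreover, the distance of $(x_\nu,u_\nu,m_\nu)$ from the fixed point is at most a constant times $\sqrt{W_0}$ for all $\nu\ge1$. This proves global convergence and stability. □
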